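# Many Efficient Points of a Convex Multicriteria Problem with a Separable Barrier in $O(m^{2.136})$ Exact Operations per Point and Digit

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient set of a convex multicriteria problem is commonly approximated by solving one scalar problem for each weight of a grid. Fliege showed that warm starts make the number of Newton steps per point fall logarithmically as the grid is refined. We show that the *cost of a step* can be made to fall as well, and by a power of the dimension.

Consider linear criteria on a compact set in $\mathbb R^m$ with a self-concordant barrier $\Phi(Ax+b)$, where $A$ is dense with $O(m)$ rows. Suppose that an approximate analytic center is given and that the number of points is at least a sufficiently large fixed power of $m$. If $\Phi$ is a sum of barriers of bounded dimension and parameter, as in linear programming, then $O(m^{2.136})$ operations per point and digit of accuracy suffice. For any $\Phi$ with linear-time gradients and Hessian-vector products and with parameter at most $m^{1/5}$, the exponent is arbitrarily close to $2$. Earlier interior-point bounds include at least one dense matrix inversion per point. Our method is randomized, succeeds with probability one, and is analyzed in exact real arithmetic.

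## 1 Introduction

A decision maker who faces conflicting criteria needs to see many efficient points. For convex problems these are found by minimizing weighted sums of the criteria. The resulting scalar problems share their feasible set, and one may ask how much cheaper it is to solve them together than separately.

Fliege [7, Theorem 7.2] gave a worst-case answer for two criteria. Suppose that the feasible set lies in a ball of radius $R$ in $\mathbb R^m$ and has a barrier with parameter $\vartheta$. His method finds $\varepsilon$-solutions for a $\delta$-covering of the weights with $O(\sqrt\vartheta\,\Lambda)$ Newton steps per point, where
$$\Lambda:=\ln(2+\vartheta\delta R/\varepsilon).\tag{1}$$
The saving over separate solves is the factor $\delta$ inside the logarithm. Warm starts were also analyzed by Yıldırım and Wright [21] for linear programs, and by Bergou, Diouane and Kungurtsev [2] for unconstrained strongly convex criteria. Giesen et al. [9] bound the number of points needed for a one-parameter family.

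These results leave the cost of a Newton step untouched. For dense data it is of order $m^\omega$, where $\omega$ is an exponent for matrix multiplication. Cohen, Lee and Song [4] later solved a whole linear program in about the time of one such step; see also [11], and [15] for separable barriers. For $M$ linear constraints there is also a bound of order $Mm+m^{2.5}$ [3]. Applied to a grid of weights, with or without warm starts, all of these bounds are at least $m^\omega$ per point.

We go below this level. For a separable barrier with dense data of order $m$, and with polynomially many weights, the exponent per point comes arbitrarily close to
$$\chi(\omega):=\max\Big\{\frac52-\frac1{2\omega-2},\ \frac{21}{10}\Big\}.\tag{2}$$
The value $\omega=2.372$ from [1] gives $\chi<2.136$, and every $\omega\le 9/4$ gives $\chi=2.1$. We have $\chi(\omega)<\omega$ whenever $\omega>2.1$. Our main result, Theorem 6.2, also covers nonseparable barriers and any fixed number of criteria. It keeps Fliege's number of steps, up to logarithms, and reduces the number of operations.

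Three known tools are used.

- Many products with one fixed matrix cost almost linear time each (Lotti and Romani [17]).
- A matrix that is cheap to multiply with has a block Krylov representation of its inverse (Eberly, Giesbrecht, Giorgi, Storjohann and Villard [5, 6]). Peng and Vempala [20] developed a finite-precision version.
- A Hessian can be updated lazily and used as a preconditioner [12, 19, 4]. Our dyadic update schedule is the one presented in [16].

The closest combination known to us is that of Ghadiri, Peng and Vempala [8], who use block Krylov inverses with low-rank updates for sparse $p$-norm regression. What we add is the use of the weight grid to make dense data behave like sparse data, and an update scheme that keeps one Krylov representation for each update size. With it, $m^{0.364}$ consecutive Newton steps cost no more than a single exact run of conjugate gradients, up to logarithms (Lemma 5.2).

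## 2 The Multicriteria Problem and Its Cost

### 2.1 The Problem

Let $G\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $R$ be a known bound for $\|x\|_2$ on $G$. We wish to minimize $\langle c_1,x\rangle,\dots,\langle c_n,x\rangle$ on $G$, where $n\ge2$ is fixed and $\|c_i\|_2\le1$. Nonlinear convex criteria are brought into this form by artificial variables, as in [7, Section 2.2].

We are given a self-concordant barrier for $G$ with parameter $\vartheta\ge1$, written as
$$F(x)=\Phi(Ax+b),\qquad A\in\mathbb R^{M\times m}.$$
Every barrier has this form with $A=I$. The purpose of $A$ is to hold the dense data.

**Definition 2.1** *The barrier is* separable *if $\Phi(y)=\sum_i\Phi_i(y_i)$, where the $y_i$ partition $y$ into blocks of dimension at most a constant $\beta$. Here each $\Phi_i$ is a self-concordant barrier with positive definite Hessian and parameter $\vartheta_i\ge1$, its gradient and Hessian cost $O(1)$ operations, and $\vartheta=\sum_i\vartheta_i$.*

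The logarithmic barrier of a polytope is separable. So are the standard barriers for exponential cones and for second-order cones that have been split into cones of dimension three. Auxiliary variables and constraints are counted in $m$ and $M$.

### 2.2 The Weights

Let $Z:=\{z\in\mathbb R^n_+\mid\sum_i z_i=1\}$ and $c(z):=\sum_i z_ic_i$. A point $x\in G$ is an *$\varepsilon$-solution for $z$* if $\langle c(z),x-w\rangle\le\varepsilon$ for all $w\in G$. For $0<\delta\le1$ put
$$\nu:=\lceil1/\delta\rceil,\qquad Z_\delta:=Z\cap\nu^{-1}\mathbb Z^n,\qquad N:=|Z_\delta|=\binom{\nu+n-1}{n-1}.$$
By rounding, each $z\in Z$ is at distance less than $\delta$ from $Z_\delta$ in the maximum norm. Our task is to compute an $\varepsilon$-solution for every $z\in Z_\delta$. For $n=2$ this is the task of [7, Theorem 7.2].

### 2.3 Counting Operations

An *operation* is an exact arithmetic operation, square root or comparison of real numbers, or the drawing of a uniform random number from $]0,1[$. We fix $\omega\in\,]2,3]$ such that matrices of order $s$ can be multiplied, and hence inverted, in $O(s^\omega)$ operations.

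**Assumption 2.2** *There are an integer $P\ge1$ and a number $\tau$ with $m\le\tau\le m^{\omega-1}$ and $M=O(\tau)$ such that*

1. *$\nabla\Phi(y)$ and $\nabla^2\Phi(y)v$ can be evaluated in $O(\tau)$ operations;*
2. *$A$ and $A^\top$ can each be multiplied with $P$ vectors at once in $O(P\tau)$ operations.*

Section 7 shows that dense matrices allow $\tau$ close to $m$ if $P$ is large. The symbol $\tilde O$ hides a fixed power of $\ln(2mP)$. Constants may depend on $n$, $\beta$, $\omega$ and the constants in the assumptions.

By the *cost* of a computation we mean its number of operations when each product of a vector with $A$ or $A^\top$ is charged $\tau$. Thus $\nabla F(x)$ and $\nabla^2F(x)h$ cost $O(\tau)$. Section 6 justifies this charge.

We proceed as follows. Section 3 treats path following with inexact directions. Section 4 constructs implicit inverses of the Hessian, and Section 5 uses each of them for many steps. Section 6 contains the algorithm and the main theorem, which Section 7 evaluates for dense and sparse data.

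## 3 Path Following with Inexact Newton Steps

The results of this section are variants of standard ones. We prove them in the form needed later.

Put $H(x):=\nabla^2F(x)$ and $\|h\|_x:=\langle h,H(x)h\rangle^{1/2}$, and let $\|\cdot\|_x^\circ$ be the dual norm. We use the following facts from [18, Sections 4.1 and 4.2], where $x,y\in\operatorname{int}G$ and $w\in G$. If $\|h\|_x<1$, then $x+h\in\operatorname{int}G$ and
$$(1-\|h\|_x)^2H(x)\preceq H(x+h)\preceq(1-\|h\|_x)^{-2}H(x).\tag{3}$$
Furthermore,
$$\langle\nabla F(y)-\nabla F(x),y-x\rangle\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x}\ge\|y-x\|_x-1,\tag{4}$$
$$\|\nabla F(x)\|^\circ_x\le\sqrt\vartheta,\qquad\langle\nabla F(x),w-x\rangle\le\vartheta.\tag{5}$$
The unit ellipsoid of $\|\cdot\|_x$ around $x$ lies in $G$. Therefore
$$H(x)\succeq R^{-2}I,\qquad\|p\|_x^\circ\le R\|p\|_2.\tag{6}$$

We call $x$ *centered for $p$* if $\|p+\nabla F(x)\|_x^\circ\le1/20$. A point $x^{(0)}$ that is centered for $0$ is assumed to be given. It comes from the usual first stage [19], which is not counted in [7, Theorem 7.2] either.

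A *direction at $x$ for $g$* is a vector $h$ with
$$\|h+H(x)^{-1}g\|_x\le\tfrac1{10}\|g\|_x^\circ .$$

**Lemma 3.1** *Let $x$ be centered for $p$, let $\|p'-p\|_x^\circ\le1/20$, and let $h$ be a direction at $x$ for $g:=p'+\nabla F(x)$. Then $\|h\|_x\le0.11$, and $x+h$ is centered for $p'$.*

**Proof:** We have $\|g\|_x^\circ\le0.1$. Hence $r:=\|h\|_x\le0.11$ and $\|g+H(x)h\|_x^\circ\le0.01$. Write
$$p'+\nabla F(x+h)=g+H(x)h+\int_0^1\big(H(x+sh)-H(x)\big)h\,ds .$$
By (3), the dual norm of the integral at $x$ is at most $r\int_0^1((1-sr)^{-2}-1)\,ds=r^2/(1-r)$. Passing to the dual norm at $x+h$ loses a factor of at most $1/(1-r)$. The resulting bound is $(0.01+0.0136)/0.89<1/20$. □

**Lemma 3.2** *Let $x$ be centered for $p$.*

1. *We have $\langle p,x-w\rangle\le4\vartheta$ for all $w\in G$.*
2. *If $y$ is centered for $\rho p$ with $1/2\le\rho\le2$, then $(17\vartheta)^{-2}H(y)\preceq H(x)\preceq(17\vartheta)^2H(y)$.*

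**Proof:** Let $w\in G$, $r:=\|w-x\|_x$ and $v:=(x+w)/2$. By (5), $\langle\nabla F(v),v-x\rangle=\langle\nabla F(v),w-v\rangle\le\vartheta$. Now (4) gives $r\le2\vartheta+2-\langle\nabla F(x),w-x\rangle$. Since $x$ is centered,
$$\tfrac{19}{20}\|w-x\|_x\le4\vartheta+\langle p,w-x\rangle.\tag{7}$$
This implies the first claim.

For the second, let $\|h\|_y\le1$ and $w:=y\pm h\in G$. The first claim at $y$, together with (5), yields
$$\langle\rho p,w-x\rangle\le4\vartheta+\sqrt\vartheta+\tfrac1{20}\le6\vartheta .$$
Thus $\langle p,w-x\rangle\le12\vartheta$, and (7) gives $\|y\pm h-x\|_x\le17\vartheta$. It follows that $\|h\|_x\le17\vartheta$. The other inequality follows by exchanging $x$ and $y$. □

## 4 Solving Newton Systems without Forming the Hessian

We need one result from computer algebra. It combines the inversion formula of Labahn, Choi and Cabay [13] with the order basis algorithm of [10], and is used in this form in [5, 6].

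**Lemma 4.1** *Let $W$ be a nonsingular block Hankel matrix consisting of $\ell\times\ell$ blocks of order $s$. In $\ell s^\omega(\ln 2\ell s)^{O(1)}$ operations one can compute the defining blocks of matrices $X_1,\dots,X_4$ of the same format, each block Toeplitz or block Hankel, with $W^{-1}=X_1X_2-X_3X_4$.*

The next lemma adapts the construction of [5, 6]. Since we need only a preconditioner, a small diagonal perturbation can be used to make the Krylov matrices nonsingular. We also keep all block sizes at once. Put
$$\sigma:=\tau^{1/(\omega-1)}\le m .$$

**Lemma 4.2** *Let $x\in\operatorname{int}G$. At cost $\tilde O(m\tau)$ one obtains, with probability one, a representation of the inverse of a matrix*
$$B=H(x)+E,\qquad 0\preceq E\preceq R^{-2}I,$$
*with the following property. For $1\le r\le\sigma$ and $Y\in\mathbb R^{m\times r}$, the product $B^{-1}Y$ can be computed exactly at cost*
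$$\tilde O\big(m\sqrt\tau\;r^{(\omega-1)/2}\big).\tag{8}$$

**Proof:** Let $L$ be the least power of two with $L\ge m$, and put $\Delta:=\operatorname{diag}(1,\dots,L)/L$. Draw $\gamma$ uniformly from $]0,R^{-2}[$ and define
$$\hat B:=\begin{pmatrix}H(x)&0\\0&I_{L-m}\end{pmatrix}+\gamma\Delta .$$
Let $B$ be the leading block of order $m$. It suffices to represent $\hat B^{-1}$. A product of $\hat B$ with a vector costs $O(\tau)$.

*Krylov matrices.* Let $s\le\sigma$ be a power of two and $\ell:=L/s$. Divide $\{1,\dots,L\}$ into $s$ consecutive groups of size $\ell$. Let the columns of $V\in\mathbb R^{L\times s}$ be the indicator vectors of these groups, so that products of vectors with $V$ or $V^\top$ take $O(L)$ operations. Consider the square matrix
$$\mathcal K:=[\,V,\ \hat BV,\ \dots,\ \hat B^{\ell-1}V\,].$$
Its determinant is a polynomial in $\gamma$. Divide the block $\hat B^jV$ by $\gamma^j$ and let $\gamma\to\infty$. The limit is $[V,\Delta V,\dots,\Delta^{\ell-1}V]$. After a permutation of columns, this is block diagonal with $s$ Vandermonde blocks, each having distinct nodes. Hence the polynomial is not zero. With probability one, $\mathcal K$ is therefore nonsingular for all these values of $s$, and
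$$\hat B^{-1}=\mathcal K\,W^{-1}\mathcal K^\top,\qquad W:=\mathcal K^\top\hat B\mathcal K=\big(V^\top\hat B^{i+j+1}V\big)_{i,j=0}^{\ell-1}.\tag{9}$$

*Preparation.* The blocks of $W$ are obtained from fewer than $2\ell s=2L$ products with $\hat B$. Applying Lemma 4.1 takes $\tilde O(ms^{\omega-1})$ operations, and $s^{\omega-1}\le\tau$. We do this for every power of two $s\le\sigma$, at a total cost of $\tilde O(m\tau)$.

*Application.* Suppose that $r\le2s$. The product $\mathcal K^\top Y$ has the blocks $V^\top\hat B^jY$ and requires at most $\ell r$ products with $\hat B$. By Horner's rule, the same holds for multiplying $\mathcal K$ with $r$ columns.

Multiplying one of the $X_i$ with $r$ columns amounts to a product of an $s\times s$ and an $s\times r$ polynomial matrix of degree $O(\ell)$. Fast evaluation and interpolation reduce this, in $\tilde O(\ell s^2)$ operations, to $O(\ell)$ products of real matrices of these formats. Each of those takes $O(s^2r^{\omega-2})$ operations. So (9) can be applied at cost
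$$\tilde O\big(m\tau r/s+msr^{\omega-2}\big).$$
For $1\le r\le\sigma$, the number $s_r:=(\tau r^{3-\omega})^{1/2}$ satisfies $r\le s_r\le\sigma$. Choosing the largest power of two $s\le s_r$ gives (8). □

## 5 Using One Representation for Many Steps

We recall two properties of the conjugate gradient method, started at zero. Without a preconditioner, it solves $H(x)h=-g$ exactly in at most $m$ iterations. With a preconditioner $B$ satisfying $\Gamma^{-1}H(x)\preceq B\preceq\Gamma H(x)$, it finds a direction in $O(\Gamma)$ iterations, since the relative condition number is at most $\Gamma^2$. Each iteration needs one product with $H(x)$, one with $B^{-1}$, and $O(m)$ further operations.

### 5.1 Arbitrary Barriers

**Lemma 5.1** *A direction at any interior point can be found at cost $O(m\tau)$. Suppose moreover that the representation of Lemma 4.2 has been built at a point $x$ centered for $p$. Then a direction at a point $y$ centered for $\rho p$, $1/2\le\rho\le2$, can be found at cost $\tilde O(\vartheta^2m\sqrt\tau)$.*

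**Proof:** For the first claim, use no preconditioner. For the second, (6) gives $H(x)\preceq B\preceq2H(x)$. By Lemma 3.2, $B$ is a preconditioner for $H(y)$ with $\Gamma=2(17\vartheta)^2$. By (8) with $r=1$, an iteration costs $\tilde O(m\sqrt\tau+\tau)$. This is $\tilde O(m\sqrt\tau)$ because $\tau\le m^2$. □

### 5.2 Separable Barriers

For a separable barrier, only few blocks of $\nabla^2\Phi$ change substantially within a few steps. We absorb these changes by corrections of low rank. Define
$$K:=\min\big\{\tau^{1/(2\omega-2)},\ (m\tau)^{1/5}\big\},\tag{10}$$
and let $k=2^q$ be the largest power of two with $k\le K$. Then
$$k\le k^{\omega-1}\le\sqrt\tau,\qquad k^2\le\sigma\le m,\qquad k^5\le m\tau,\qquad k^{2\omega}\le m\tau .\tag{11}$$
The last inequality follows from $k^{2\omega}=k^2\cdot k^{2\omega-2}$.

**Lemma 5.2** *Let the barrier be separable. Let interior points $x_0,\dots,x_{k-1}$ and vectors $g_0,\dots,g_{k-1}$ be revealed one pair at a time, with $\|x_{j+1}-x_j\|_{x_j}\le1/2$. With probability one, a direction at $x_j$ for $g_j$ can be returned before the next pair is revealed, at a total cost of $\tilde O(m\tau)$ for all $k$ directions.*

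**Proof:** By Lemma 5.1 we may assume $q\ge1$. Let $A_i,b_i$ be the rows belonging to block $i$. Put $D_i(x):=\nabla^2\Phi_i(A_ix+b_i)$, so that $H(x)=\sum_iA_i^\top D_i(x)A_i$. Let $\rho_{ij}$ be the norm of $A_i(x_{j+1}-x_j)$ with respect to $D_i(x_j)$. Then
$$\sum_i\rho_{ij}^2\le\tfrac14,\qquad e^{-3\rho_{ij}}D_i(x_j)\preceq D_i(x_{j+1})\preceq e^{3\rho_{ij}}D_i(x_j).\tag{12}$$
The second relation is (3) for $\Phi_i$, combined with $(1-\rho)^{-2}\le e^{3\rho}$ on $[0,1/2]$. Computing the $D_i(x_j)$, the $\rho_{ij}$ and their running sums costs $O(\tau)$ per step.

*The preconditioner.* At time $0$, apply Lemma 4.2 at $x_0$ to obtain $B=H(x_0)+E$, and store $\bar D_i:=D_i(x_0)$. At time $j\ge1$, let $2^l$ be the largest power of two dividing $j$; we call $l$ the *level* of $j$. We *refresh* block $i$, that is, we set $\bar D_i:=D_i(x_j)$, if
$$\sum_{j-2^l\le j'<j}\rho_{ij'}\ge1/q .\tag{13}$$
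The preconditioner at time $j$ is
$$\bar B:=\sum_iA_i^\top\bar D_iA_i+E .$$

*Its quality.* Let $0=j_0<j_1<\dots<j_a=j$ be the partial sums of the binary expansion of $j$, beginning with the highest digit. Then $a\le q$, and $j_d-j_{d-1}$ is the largest power of two dividing $j_d$.

Fix a block $i$. Let $d$ be the largest index such that $d=0$ or block $i$ was refreshed at time $j_d$. The test (13) failed at $j_{d+1},\dots,j_a$, so $\sum_{j_d\le j'<j}\rho_{ij'}\le1$. The stored matrix $\bar D_i$ dates from time $j_d$ or later. By (12),
$$e^{-3}D_i(x_j)\preceq\bar D_i\preceq e^3D_i(x_j).$$
Together with (6) this gives
$$e^{-3}H(x_j)\preceq\bar B\preceq(e^3+1)H(x_j).$$
Hence $O(1)$ products with $H(x_j)$ and $\bar B^{-1}$ produce a direction.

*The number of refreshes.* By (12) and the triangle inequality, the left-hand sides of (13) form a vector of Euclidean norm at most $2^{l-1}$. At a time of level $l$, at most $q^24^{l-1}$ blocks are therefore refreshed. There are $k/2^{l+1}$ such times for each $l=0,\dots,q-1$. So there are $\tilde O(k^2)$ refreshes in all.

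*Applying $\bar B^{-1}$.* We keep a matrix $U$ and a block diagonal matrix $C$, both empty at first. For each refresh, we append the columns of $A_i^\top$ to $U$, and we append the difference between the new and the old $\bar D_i$ to $C$. A block may thus occur repeatedly. We have $\bar B=B+UCU^\top$, where $U$ has $u=\tilde O(k^2)$ columns. The matrix
$$T:=I+CU^\top B^{-1}U$$
is nonsingular, since $\det T=\det\bar B/\det B>0$. We store $T^{-1}$ explicitly. The Woodbury identity reads
$$\bar B^{-1}=B^{-1}-B^{-1}UT^{-1}CU^\top B^{-1}.$$
A product of a vector with $U$ or $U^\top$ takes one product with $A^\top$ or $A$ and $O(M+u)$ further operations. By (8), a product with $\bar B^{-1}$ thus costs $\tilde O(m\sqrt\tau+\tau+k^4)$. By (11), the $O(k)$ products needed cost $\tilde O(m\tau)$ together.

*Updating $T^{-1}$.* At a time of level $l$, a matrix $U'$ with $r=\tilde O(4^l)$ columns is appended to $U$. Because $C$ is block diagonal, the old $T$ is the leading block of the new one. The update has three parts.

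1. Compute $B^{-1}U'$ in $O(q^2)$ groups of at most $4^l\le\sigma$ columns. By (8), this costs $\tilde O(m\sqrt\tau\,2^{l(\omega-1)})$.
2. Multiply the result by $A$, select rows, and use the symmetry of $U^\top B^{-1}U$. After multiplication by $C$, this gives the new rows and columns of $T$ at cost $O(r\tau+ur)$.
3. Update the inverse by the Schur complement formula. The Schur complement is nonsingular because both the old and the new $T$ are. We need one inversion of order $r$ and $O(1)$ products of format at most $u\times u$ by $u\times r$. This takes $O(u^2r^{\omega-2})=\tilde O(k^42^{l(2\omega-4)})$ operations.

Summing over the $k/2^{l+1}$ times of level $l$, and using $1\le2^l\le k$, we obtain
$$\tilde O\Big(km\sqrt\tau\,2^{l(\omega-2)}+k2^l\tau+k^52^{l(2\omega-5)}\Big)\le\tilde O\Big(m\sqrt\tau\,k^{\omega-1}+k^2\tau+k^5+k^{2\omega}\Big).$$
By (11), this is $\tilde O(m\tau)$. There are $q=O(\ln m)$ levels, which completes the proof. □

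## 6 Solving All Scalar Programs Together

### 6.1 The Idea

So far we have charged $\tau$ for a product with $A$. This price is available only when $P$ vectors are multiplied at once, whereas the products within one path-following process depend on one another. We therefore divide the weights among $P$ processes and let these advance side by side.

Within a process we use the warm start of [7]: neighboring weights share their approximate central points up to a barrier parameter of order $1/(\delta R)$. A process changes its weight at that parameter, follows the central path to the required accuracy, and returns.

### 6.2 The Method

Call two elements of $Z_\delta$ adjacent if one arises from the other by moving the amount $1/\nu$ between two coordinates. This defines a connected graph, and adjacent weights satisfy $\|c(z)-c(z')\|_2\le2\delta$. A depth-first traversal of a spanning tree gives a list of fewer than $2N$ weights that contains all of $Z_\delta$ and in which consecutive entries are adjacent.

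Each process has its own variables $x,z,t$. It uses two procedures, where $\alpha:=1+1/(40\sqrt\vartheta)$.

- `MOVE`$(z',t')$: Set $(z,t):=(z',t')$. Compute a direction $h$ at $x$ for $tc(z)+\nabla F(x)$, and set $x:=x+h$.
- `FOLLOW`$(t^*)$: `WHILE` $t\ne t^*$ `DO` `MOVE`$(z,t')$, where $t'$ is the point of $[t/\alpha,\alpha t]$ nearest to $t^*$.

**Algorithm 6.1 (Batched Path Following)**

1. Set $t_1:=4\vartheta/\varepsilon$ and $t_0:=\min\{t_1,1/(40\delta R)\}$.
2. Cut the list of weights into at most $P$ consecutive pieces of at most $\lceil2N/P\rceil$ entries.
3. `FORALL` pieces, run the following process.

   (a) Set $x:=x^{(0)}$, and let $z'$ be the first weight of the piece. Call `MOVE`$(z',\delta t_0)$ and `FOLLOW`$(t_0)$.

   (b) `FORALL` weights $z'$ of the piece, in order, `DO`: call `MOVE`$(z',t_0)$ and `FOLLOW`$(t_1)$, output $(z',x)$, and call `FOLLOW`$(t_0)$.

The processes of Step 3 are executed in *rounds*. In a round, each unfinished process runs until it requests the product of a vector with $A$ or $A^\top$. All requests are then served by one batched multiplication with $A$ and one with $A^\top$.

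### 6.3 Analysis

Suppose that Assumption 2.2 holds and that $N\ge P$.

*Correctness.* We claim that $x$ is centered for $p=tc(z)$ after each `MOVE`. Initially $x$ is centered for $p=0$. By Lemma 3.1, it suffices to check that each change of $p$ has dual norm at most $1/20$.

- For the first `MOVE`, (6) bounds the change by $\delta t_0R\le1/40$.
- For a change of weight, (6) bounds it by $2\delta t_0R\le1/20$.
- Inside `FOLLOW`, (5) bounds it by $(\alpha-1)\|p\|_x^\circ\le(\sqrt\vartheta+1/20)/(40\sqrt\vartheta)\le1/20$.

Each output is thus centered for $t_1c(z)$. By Lemma 3.2 it is an $\varepsilon$-solution for $z$.

*The number of runs.* Divide each call of `FOLLOW` into *runs* of $\lceil\sqrt\vartheta\rceil$ steps, the last one possibly shorter. Regard every other `MOVE` as a run by itself. A call that changes $t$ by a factor $Q\ge1$, in either direction, has $O(1+\ln Q)$ runs. Since $t_1/t_0=\max\{1,160\vartheta\delta R/\varepsilon\}$, a process has
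$$O\big(\ln(2/\delta)+N\Lambda/P\big)$$
runs. From $1/\delta\le N$ we get $\ln(2/\delta)\le\ln(2P)+N/P$. So the number of runs per process is $\tilde O(N\Lambda/P)$.

*The cost of a run.* A run of one step costs $O(m\tau)$ by Lemma 5.1. For the other runs we have three options.

1. Use no preconditioner. The run costs $O(\sqrt\vartheta\,m\tau)$.
2. Build the representation of Lemma 4.2 at the first point. During the run, $z$ is fixed and $t$ changes by a factor of at most $\alpha^{\lceil\sqrt\vartheta\rceil}<2$. By Lemma 5.1 the run costs $\tilde O(m\tau+\vartheta^{5/2}m\sqrt\tau)$.
3. If the barrier is separable, apply Lemma 5.2 to groups of at most $k$ steps. Its hypothesis holds by Lemma 3.1. The run costs $\tilde O(m\tau(1+\sqrt\vartheta/K))$.

In the third case, $A$ has rank $m$ because $H(x)$ is positive definite. Hence $K^2\le m\le M\le\beta\vartheta$, and the summand $1$ can be dropped. With the best option, a run therefore costs $\tilde O(m\tau\theta)$, where
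$$\theta:=\begin{cases}\min\{\sqrt\vartheta,\ 1+\vartheta^{5/2}/\sqrt\tau\}&\text{for an arbitrary barrier,}\\[2pt] \sqrt\vartheta/K&\text{for a separable barrier.}\end{cases}\tag{14}$$
Only finitely many representations are built, and each draws its $\gamma$ after its point is known. With probability one, all of them are valid.

*From cost to operations.* Every process has cost at most $S=\tilde O(N\Lambda m\tau\theta/P)$. It therefore requests at most $S/\tau$ products, so at most $S/\tau$ rounds contain a request. By Assumption 2.2, serving a round takes $O(P\tau)$ operations. All products together take $O(PS)$ operations, and so does the remaining work of the processes.

We have proved the following result.

**Theorem 6.2 (Operation Count)** *Let $G\subset\mathbb R^m$ be compact and convex with nonempty interior, with $\|x\|_2\le R$ on $G$. Let $F(x)=\Phi(Ax+b)$ be a self-concordant barrier for $G$ with parameter $\vartheta$ that satisfies Assumption 2.2, and let a point centered for $0$ be given. Let $\|c_i\|_2\le1$ for $i=1,\dots,n$, let $\varepsilon>0$ and $0<\delta\le1$, and suppose that $N=|Z_\delta|\ge P$.*

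*Then, with probability one, Algorithm 6.1 computes an $\varepsilon$-solution for every weight of the $\delta$-covering $Z_\delta$ in*
$$\tilde O\Big(N\,m\tau\,\theta\,\ln\big(2+\vartheta\delta R/\varepsilon\big)\Big)$$
*exact operations, where $\theta$ is given by (14) and (10).*

For $n=2$ we have $N=O(1/\delta)$. The bound is then the step count of [7, Theorem 7.2] multiplied by $m\tau\theta/\sqrt\vartheta$, up to logarithms. This factor takes the place of the $m^\omega$ operations of a dense Newton step. Refining the grid now helps in two ways: it shrinks the logarithm, and it permits a larger $P$ and hence a smaller $\tau$.

## 7 The Cost per Point

### 7.1 Dense Data

Lotti and Romani [17] proved that for every $\mu>1$ there is an integer $a$ such that an $m\times m$ matrix and an $m\times m^a$ matrix can be multiplied in $O(m^{a+\mu})$ operations.

**Corollary 7.1** *Consider the setting of Theorem 6.2, with Assumption 2.2 and $N\ge P$ replaced as follows: $A$ is an arbitrary matrix with $M=O(m)$ rows, and $\nabla\Phi(y)$ and $\nabla^2\Phi(y)v$ take $O(m)$ operations. For every $\eta>0$ there is a constant $a$ such that, for $N\ge m^a$, the number of operations per point is*

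1. *$O\big(m^{2+\eta}\min\{\sqrt\vartheta,\,1+\vartheta^{5/2}/\sqrt m\}\,\Lambda\big)$, which is $O(m^{2+\eta}\Lambda)$ if $\vartheta\le m^{1/5}$;*
2. *$O\big(m^{\chi(\omega)+\eta}\ln(2+\delta R/\varepsilon)\big)$ if the barrier is separable with $\vartheta_i=O(1)$.*

*In the second case, $O(m^{2.136}\ln(2+\delta R/\varepsilon))$ operations per point suffice for a suitable $a$.*

**Proof:** Take $\mu:=\min\{\omega-1,1+\eta/2\}$ and the corresponding $a$. Assumption 2.2 holds with $P=m^a$ and $\tau=m^\mu$. The factors hidden by $\tilde O$ are $O(m^{\eta/2})$. This gives the first claim.

In the second case we have $\vartheta=O(m)$ and $K\ge m^{\min\{1/(2\omega-2),\,2/5\}}$. Hence $m\tau\sqrt\vartheta/K=O(m^{\chi(\omega)+\eta/2})$. Removing $\vartheta$ from $\Lambda$ adds only another factor $O(\ln 2m)$. Finally, $\chi(2.372)<2.1356$. □

The gain begins at moderate powers of $m$. In the second case, any valid pair $(a,\mu)$ with $\mu\le\omega-1$ gives the exponent
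$$\frac32+\mu-\min\Big\{\frac\mu{2\omega-2},\frac{1+\mu}5\Big\},$$
up to logarithmic factors. With $\omega=2.372$ and the rectangular bounds of [14], rounded upward, we obtain:

| Number of points at least | $\mu$ | Exponent per point |
|---|---|---|
| $m^2$ | $1.26$ | $2.308$ |
| $m^3$ | $1.21$ | $2.270$ |
| $m^5$ | $1.17$ | $2.244$ |
| a large fixed power of $m$ | close to $1$ | $2.136$ |

If a dense Newton step is priced at $m^{2.372}$, the last row amounts to $O(m^{-0.236}\Lambda)$ Newton steps per point. The corresponding bound in [7] is $O(m^{1/2}\Lambda)$.

### 7.2 Sparse Data

Suppose that $A$ has $O(m)$ rows and $O(m)$ nonzero entries, and that the barrier is separable with $\vartheta_i=O(1)$. Then Assumption 2.2 holds with $P=1$ and $\tau=m$, so no batching is needed. Taking $\delta=1$ and $c_1=\dots=c_n$ shows that a *single* such program, for instance a sparse linear program, is solved from an approximate analytic center in
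$$\tilde O\big(m^{\chi(\omega)}\ln(2+R/\varepsilon)\big)$$
exact operations. Even with classical matrix multiplication, the exponent is $\chi(3)=9/4$.

### 7.3 Scope of the Estimates

All bounds count exact operations on real numbers. Krylov matrices can be very badly conditioned, and we make no claim about bit complexity or floating-point performance. Large semidefinite constraints are not separable in the sense of Definition 2.1. Only the first line of (14) applies to them, and we claim no improvement over specialized semidefinite solvers. We also prove no lower bound. In particular, it remains open whether $\chi(\omega)$ can be replaced by $2$.

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. *Proceedings of SODA*, 2025.

[2] E. Bergou, Y. Diouane, and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

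[3] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *Proceedings of STOC*, 2021.

[4] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

[5] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Solving sparse rational linear systems. *Proceedings of ISSAC*, 2006.

[6] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. *Proceedings of ISSAC*, 2007.

[7] J. Fliege. An efficient interior-point method for convex multicriteria optimization problems. *Mathematics of Operations Research*, 31(4), 2006. Numbering refers to the preprint of February 25, 2004.

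[8] M. Ghadiri, R. Peng, and S. Vempala. The bit complexity of efficient continuous optimization. *Proceedings of FOCS*, 2023.

[9] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *Advances in Neural Information Processing Systems*, 25, 2012.

[10] P. Giorgi, C.-P. Jeannerod, and G. Villard. On the complexity of polynomial matrix computations. *Proceedings of ISSAC*, 2003.

[11] S. Jiang, Z. Song, O. Weinstein, and H. Zhang. A faster algorithm for solving general LPs. *Proceedings of STOC*, 2021.

[12] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[13] G. Labahn, D. K. Choi, and S. Cabay. The inverses of block Hankel and block Toeplitz matrices. *SIAM Journal on Computing*, 19:98–123, 1990.

[14] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *Proceedings of SODA*, 2018.

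[15] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *Proceedings of COLT*, 2019.

[16] Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

[17] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

[18] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[19] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[20] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. *Proceedings of SODA*, 2021.

[21] E. A. Yıldırım and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM Journal on Optimization*, 12:782–810, 2002.
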